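# A SHORT PROOF OF THE ITERATION BOUND OF AN INFEASIBLE-INTERIOR-POINT ALGORITHM FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound for the full-Newton step algorithm of Zangiabadi and Mansouri (Bull. Iranian Math. Soc. 38 (2012) 787–803) for monotone linear complementarity problems. As in their theorem, the starting point is assumed to dominate some solution. We show that, with their parameter values, the feasibility step preserves a 1-norm neighborhood of the perturbed central path. Hence the algorithm never takes a centering step, and the factor $56n$ in the bound can be replaced by $14n$, up to rounding.

*MSC(2010):* Primary: 90C33; Secondary: 90C51.

*Keywords:* Monotone linear complementarity problems, infeasible interior-point methods, full-Newton steps, iteration bound.

## 1. Introduction

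Roos [8] introduced a full-Newton step infeasible interior-point method for linear optimization, and Mansouri et al. [5] carried it over to the monotone linear complementarity problem (LCP). Zangiabadi and Mansouri [11] then modified the feasibility step. Their main result [11, Theorem 4.8] states that if the starting point $(x^0,s^0)=(\rho_pe,\rho_de)$ dominates a solution, then an $\varepsilon$-solution is reached within
$$
56\,n\log\frac{\max\{(x^0)^Ts^0,\ \|r^0\|\}}{\varepsilon}\tag{1.1}
$$
Newton steps, where $r^0$ is the initial residual. This count allows three centering steps after each feasibility step.

The simplest analyses of such methods known to us are that of Roos [9] and its extensions to LCPs by Kheirfam [1] and by Lesaja and Ozen [4]. They dispense with centering steps by means of a sharper estimate for the usual proximity measure $\delta$ after a step.

Here we do not follow $\delta$ from one iterate to the next. We follow the 1-norm of $xs-\mu e$. Monotonicity bounds the contribution of the residual in the 1-norm, and the error of a Newton step is easy to bound in the same norm. The induction then closes with the triangle inequality and a few fractions. This proves (1.1) for the algorithm of [11], with its parameters unchanged, and shows that its centering loop is never entered.

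The two ways in which we use monotonicity are classical. Comparing the iterate with a point on the segment from a solution to the starting point, and shifting the Newton direction along that segment, go back to the work of Zhang [12], Mizuno [6] and Potra [7]. See also [10, Chapter 6] and, for a recent use, [3, Lemmas 4.4 and 4.6]. The comparison of the sum and the difference of scaled directions is also standard [2], as are 2-norm neighborhoods defined by $xs-\mu e$ [10]. Our contribution is to combine these devices with the 1-norm so that no other estimate is needed. The proof relies on no cited result.

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the proof, and Section 5 compares it with the earlier ones.

**Notations.** Products, quotients, square roots, absolute values and inequalities of vectors are taken componentwise, and $e\in\mathbf R^n$ is the vector of ones. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the 2-norm, the 1-norm and the maximum norm. Logarithms are natural.

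## 2. Preliminaries

Let $q\in\mathbf R^n$, and let $M\in\mathbf R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. Symmetry is not required. The monotone LCP asks for $(x,s)$ with
$$
s=Mx+q,\qquad x,s\ge0,\qquad x^Ts=0.\tag{$P$}
$$
We fix $\rho_p,\rho_d>0$ and assume throughout that $(P)$ has a solution $(x^*,s^*)$ with
$$
\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d.\tag{2.1}
$$
The initial data are
$$
x^0=\rho_pe,\qquad s^0=\rho_de,\qquad\mu^0=\rho_p\rho_d,\qquad r^0=s^0-Mx^0-q.
$$
For $0<\nu\le1$, the perturbed problem has the constraints
$$
s-Mx-q=\nu r^0,\qquad x,s\ge0.\tag{$P_\nu$}
$$
The parameters $\mu$ and $\nu$ are always linked by $\mu=\nu\mu^0$. For $x,s>0$, the proximity measure of [11] is
$$
\delta(x,s;\mu)=\frac1{\sqrt2}\,\|v-v^{-1}\|,\qquad v=\sqrt{\frac{xs}{\mu}}.
$$

## 3. An iteration of the algorithm

The parameter values of [11], which we keep, are
$$
\theta=\frac1{14n},\qquad\tau=\frac18.
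$$
Let $x,s>0$ satisfy $(P_\nu)$, and put $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. The *feasibility step* leads to $(x^f,s^f)=(x+\Delta x,\,s+\Delta s)$, where
$$
M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=h:=\mu^+e-xs.\tag{3.1}
$$
This square system is nonsingular. Indeed, a solution of the homogeneous system satisfies
$$
0\le\Delta x^TM\Delta x=\Delta x^T\Delta s=-\sum_{i=1}^n\frac{s_i}{x_i}\,\Delta x_i^2,
$$
and is therefore zero. A *centering step* is defined by the same system with $\theta$ replaced by $0$. The algorithm is shown in Figure 1.

```text
(x, s) := (x⁰, s⁰);   μ := μ⁰;   ν := 1;
while max{ nμ, ‖s − Mx − q‖ } ≥ ε do
    take a feasibility step;
    μ := (1 − θ)μ;   ν := (1 − θ)ν;
    while δ(x, s; μ) ≥ τ do
        take a centering step;
    end
end
```

Figure 1. The algorithm of Zangiabadi and Mansouri [11].

As in [11], the pair returned by this stopping rule is called an $\varepsilon$-solution. Remark 4.5 treats the stopping rule with $x^Ts$ in place of $n\mu$.

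From (3.1) we read off
$$
s^f-Mx^f-q=\nu^+r^0,\qquad x^fs^f-\mu^+e=\Delta x\Delta s,\qquad sx^f+xs^f=xs+\mu^+e.\tag{3.2}
$$

## 4. Analysis of the feasibility step

### 4.1. A neighborhood in the 1-norm

For $0<\nu\le1$ define
$$
\mathcal N_\nu=\Big\{(x,s)>0:\ \ s-Mx-q=\nu r^0,\ \ \|xs-\mu e\|_1\le\frac\mu8\Big\}.
$$
In Subsections 4.1–4.3 we fix $(x,s)\in\mathcal N_\nu$ and use the weighted norm
$$
\|u\|_{xs}:=\Big\|\frac{u}{\sqrt{xs}}\Big\|.
$$
Since $xs\ge\frac78\mu e$ and $\|u\|\le\|u\|_1$, we have
$$
\|u\|_{xs}^2\le\frac{8}{7\mu}\,\|u\|_1^2\qquad(u\in\mathbf R^n).\tag{4.1}
$$

**Lemma 4.1.** *If $(x,s)\in\mathcal N_\nu$, then $\delta(x,s;\mu)<\tau$.*

*Proof.* We have $v-v^{-1}=(xs-\mu e)/\sqrt{\mu\,xs}$. Hence (4.1) gives
$$
\delta(x,s;\mu)^2=\frac{\|xs-\mu e\|_{xs}^2}{2\mu}\le\frac47\cdot\frac1{64}<\tau^2.\qquad\square
$$

### 4.2. Upper bound for the residual term

Put
$$
y=\nu(x^0-x^*),\qquad z=\nu(s^0-s^*),\qquad g=sy+xz.
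$$
These vectors are nonnegative by (2.1). Since $s^*=Mx^*+q$, we also have
$$
z-My=\nu r^0.\tag{4.2}
$$

**Lemma 4.2.** *If $(x,s)\in\mathcal N_\nu$, then $\|g\|_1\le\left(2n+\frac18\right)\mu$.*

*Proof.* Let $\bar x=x^*+y$ and $\bar s=s^*+z$. By (4.2), the pair $(\bar x,\bar s)$ has the same residual as $(x,s)$. Thus $s-\bar s=M(x-\bar x)$, and so $(x-\bar x)^T(s-\bar s)\ge0$. Since $y\le\bar x$ and $z\le\bar s$, it follows that
$$
\|g\|_1=s^Ty+x^Tz\le s^T\bar x+x^T\bar s\le x^Ts+\bar x^T\bar s.
$$
The definition of $\mathcal N_\nu$ gives $x^Ts\le(n+\frac18)\mu$. If $x_i^*=0$, then $\bar x_i=\nu\rho_p$ and $\bar s_i\le\rho_d$. Otherwise $s_i^*=0$, and then $\bar s_i=\nu\rho_d$ and $\bar x_i\le\rho_p$. In both cases $\bar x_i\bar s_i\le\mu$, so $\bar x^T\bar s\le n\mu$. $\square$

### 4.3. The effect of the feasibility step

**Lemma 4.3.** *If $(x,s)\in\mathcal N_\nu$, then $(x^f,s^f)\in\mathcal N_{\nu^+}$.*

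*Proof.* We use twice the componentwise identity
$$
4ab=\frac{(sa+xb)^2}{xs}-\frac{(sa-xb)^2}{xs}\qquad(a,b\in\mathbf R^n).\tag{4.3}
$$
First take $a=\Delta x+\theta y$ and $b=\Delta s+\theta z$. By (3.1) and (4.2) we have $b=Ma$, so $a^Tb\ge0$. Summing the components of (4.3) gives
$$
\|sa-xb\|_{xs}\le\|sa+xb\|_{xs}=\|h+\theta g\|_{xs}.
$$
Now $s\Delta x-x\Delta s=(sa-xb)-\theta(sy-xz)$ and $|sy-xz|\le g$. By the triangle inequality,
$$
\|s\Delta x-x\Delta s\|_{xs}\le\|h\|_{xs}+2\theta\|g\|_{xs}.
$$
Next take $a=\Delta x$ and $b=\Delta s$ in (4.3), and sum absolute values. With the last inequality and (4.1), this yields
$$
4\|\Delta x\Delta s\|_1\le\|h\|_{xs}^2+\|s\Delta x-x\Delta s\|_{xs}^2\le\frac8{7\mu}\Big[\|h\|_1^2+\big(\|h\|_1+2\theta\|g\|_1\big)^2\Big].
$$
From $h=(\mu e-xs)-\theta\mu e$ and Lemma 4.2 we get
$$
\|h\|_1\le\Big(\frac18+\frac1{14}\Big)\mu=\frac{11}{56}\mu<\frac\mu4,\qquad2\theta\|g\|_1\le\frac{17}{56}\mu.
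$$
These two bounds add up to $\mu/2$. Using (3.2) and $\mu^+\ge\frac{13}{14}\mu$, we conclude that
$$
\|x^fs^f-\mu^+e\|_1=\|\Delta x\Delta s\|_1\le\frac27\Big(\frac1{16}+\frac14\Big)\mu=\frac{10}{112}\mu<\frac{13}{112}\mu\le\frac{\mu^+}8.
$$
In particular, $x_i^fs_i^f>0$ for every $i$. The two factors cannot both be negative, because $sx^f+xs^f>0$ by (3.2). Hence $x^f,s^f>0$. The required residual equation is the first identity in (3.2). $\square$

### 4.4. Complexity analysis

Write
$$
K=\max\{(x^0)^Ts^0,\ \|r^0\|\},\qquad L=\log\frac K\varepsilon.
$$

**Theorem 4.4.** *Suppose that the monotone problem $(P)$ has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$, and let $0<\varepsilon<K$. Then the algorithm in Figure 1, with $\theta=1/(14n)$ and $\tau=1/8$, keeps its iterates positive, takes no centering step, and returns an $\varepsilon$-solution after at most*
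$$
\left\lceil14\,n\log\frac{\max\{(x^0)^Ts^0,\ \|r^0\|\}}{\varepsilon}\right\rceil
$$
*Newton steps. This number is at most the bound (1.1) whenever that bound is at least $1$.*

*Proof.* The starting point lies in $\mathcal N_1$. By Lemma 4.3, a feasibility step leads from $\mathcal N_\nu$ into $\mathcal N_{\nu^+}$, and by Lemma 4.1 the centering loop is then skipped. By induction, the iterate after $k$ Newton steps lies in $\mathcal N_\nu$ with $\nu=(1-\theta)^k$. For $k\ge1$ we therefore have
$$
\max\{n\mu,\ \|s-Mx-q\|\}=(1-\theta)^kK<K\exp\Big(-\frac k{14n}\Big).
$$
The right-hand side is at most $\varepsilon$ for $k=\lceil14nL\rceil$. The last assertion follows from $\lceil t\rceil\le4t$ for $t\ge\frac14$. $\square$

This proves [11, Theorem 4.8]. In the degenerate case $56nL<1$, which includes $\varepsilon\ge K$, the same computation shows that the algorithm takes at most one step.

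**Remark 4.5.** The bound (1.1) also holds if one requires $x^Ts<\varepsilon$ instead of $n\mu<\varepsilon$. By (4.3), (4.1) and $\|h\|_1<\mu/4$,
$$
\Delta x^T\Delta s\le\frac14\|h\|_{xs}^2\le\frac\mu{56}\le\frac{\mu^+}{52}.
$$
So (3.2) shows that after $k\ge1$ steps
$$
x^Ts\le\Big(n+\frac1{52}\Big)\mu\le n\mu^0\exp\Big(\frac1{52n}-\frac k{14n}\Big)<K\exp\Big(-\frac k{28n}\Big).
$$
Thus $\lceil28nL\rceil$ steps give $\max\{x^Ts,\|s-Mx-q\|\}<\varepsilon$. Moreover, $\lceil28nL\rceil\le56nL$ whenever $56nL\ge1$.

**Remark 4.6.** The derivation in [11] also uses the standing assumptions $\rho_p\|Me\|_\infty\le\rho_d$ and $\|q\|_\infty\le\rho_d$. We have not needed them, because $r^0$ enters the estimates only through (4.2). Consequently, if a feasibility step ever leaves the neighborhood, then $(P)$ has no solution satisfying (2.1).

## 5. Concluding remarks

The proof consists of one invariant, $(x,s)\in\mathcal N_\nu$, which is maintained by two applications of monotonicity and the identity (4.3). Compared with [11], it needs no analysis of centering steps, no existence theorem for the perturbed central paths, and no bounds on $\|x\|_1$ or on the scaled residual.

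Compared with the approach of [9], which already avoids centering, three further parts disappear:

- No lemma estimating $\delta$ after a step is needed. By (3.2), the new deviation from the center is exactly $\Delta x\Delta s$.
- No bounds on the components of $v$ have to be extracted from $\delta$. The bounds on $xs$ and $x^Ts$ are immediate from the definition of $\mathcal N_\nu$.
- No nonlinear inequality in $\theta$ and $\tau$ has to be checked numerically. The final comparison is $\frac{10}{112}<\frac{13}{112}$.

We kept the parameters of [11] in order to prove the theorem for that algorithm, and we do not claim that the constant $14$ is the best possible.
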